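# Repeated-Task and Interleaved Canadian Traveler Problems: Optimality and the Exact Price of Following

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent Canadian Traveler Problem (CTP), $n$ agents share their observations while traveling from $s$ to $t$ in a graph whose edges are blocked independently. They minimize their expected total cost, and an agent that reaches $t$ observes nothing further. Bnaya et al. (2011) showed that on disjoint-path graphs, when agents travel one after another, it is optimal for one agent to explore and for the others to follow. They conjectured that interleaving the agents' moves does not help. We prove this conjecture, and extend it to every instance in which $G-t$ is a tree satisfying an efficiently testable ordering condition.

On arbitrary graphs with $n\ge2$ agents, we show that the best followers policy costs at most $2/(1-(1-2/n)^n)<2.314$ times the repeated-task optimum. This factor is the best possible for every such $n$. No constant factor holds against interleaved policies, which can be cheaper by a factor arbitrarily close to $n$.

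## Introduction

The Canadian Traveler Problem (Papadimitriou and Yannakakis 1991) asks how to cross a road network in which a blocked road is discovered only on arrival at one of its ends. When a whole fleet must make the trip, exploration by one vehicle benefits all the others. The simplest way to use this is to send a leader ahead and let the rest follow a path that it has found.

Bnaya et al. (2011; 2015) studied this setting. The main theorem of the 2011 paper gives an optimal followers policy under two restrictions: the graph consists of disjoint $s$–$t$ paths, and each agent finishes before the next one starts. The authors conjectured that the second restriction is unnecessary. They also reported experiments in which following was nearly optimal on other graphs, but proved no bound there.

This paper addresses both restrictions.

1. **Interleaved agents.** An explicit followers policy is optimal among all interleaved policies on *sortable* tree instances (Theorem 1). These include all disjoint-path graphs, so the conjecture holds.
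2. **Arbitrary graphs.** For $n\ge2$, the worst-case ratio between the best followers policy and the best repeated-task policy is exactly $2/(1-(1-2/n)^n)$ (Theorem 2).
3. **Both together.** For $n\geq 2$, interleaving can save a factor arbitrarily close to $n$, already on series-parallel graphs (Theorem 3).

We know of no earlier proof of the conjecture or of either ratio. Of the 2015 journal version, only the abstract was available to us.

## Variants of the Canadian Traveler Problem

An instance consists of a finite undirected graph $G=(V,E)$ and distinct vertices $s,t$. Edge $e$ has weight $w(e)\ge0$ and is *traversable* with probability $q(e)>0$, independently of the other edges. Otherwise it is *blocked*. An edge with $q(e)=1$ is *sure*. A *route* is a simple $s$–$t$ path, and we assume that some route consists of sure edges.

The status of all edges, called the *weather*, is drawn once. Crossing a traversable edge costs its weight every time. A visit to a vertex $v\ne t$ reveals the status of the edges incident to $v$. The source counts as visited at time 0.

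### Multi-agent CTP

Agents $A_0,\dots,A_{n-1}$ start at $s$ and share all observations. As in Bnaya et al. (2011), an agent that reaches $t$ makes no further move or observation. In particular, arrival at $t$ reveals nothing.

A policy $\pi$ must bring all agents to $t$, and $c(\pi)$ denotes its expected total cost. Its execution in one weather is a *run*. A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies.

**Interleaved CTP.** In CTP-MULTI($n$), any agent that has not reached $t$ may make the next move. This is equivalent to taking turns with free no-op actions.

**Repeated-task CTP.** In CTP-REP($n$), agent $A_{j+1}$ starts only after $A_j$ has reached $t$.

**Followers policies.** A *followers policy* is a repeated-task policy in which every later agent takes a route known to be traversable when the leader $A_0$ finishes. An edge is known to be traversable if it is sure or was observed to be traversable. The followers policies constructed below use only a route contained in the leader's walk.

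Write $\mathrm{MULTI}_n$, $\mathrm{REP}_n$ and $\mathrm{FOL}_n$ for the optimal expected costs in the three classes. Then
$$\mathrm{MULTI}_n\le \mathrm{REP}_n\le \mathrm{FOL}_n .$$

### Complexity and Solved Cases

Single-agent CTP is PSPACE-complete (Fried et al. 2013) and is NP-hard on series-parallel graphs (van Ee and Sitters 2018). On disjoint paths it is solved by an index rule (Bnaya, Felner, and Shimony 2009; see also Nikolova and Karger 2008). Fried (2013) treats the single agent on trees. As we recall that work, it proves committing policies optimal when sibling subtrees have equal ratios of cost to success probability. It is the closest precedent for our tree class.

The repeated-task result is as follows. Let $G$ consist of disjoint paths $I_0,\dots,I_{k-1}$, where $I_i$ has weight $W_i$ and is traversable with probability $Q_i$. Let $BC(I_i)$ be the cost of walking to the first blocked edge of $I_i$ and back, or 0 if there is no such edge. In the policy $\pi^*_M$, the leader tries the paths in nondecreasing order of
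$$\frac{nQ_iW_i+E[BC(I_i)]}{Q_i}, \tag{1}$$
and the others follow. Theorem 2 of Bnaya et al. (2011) states that $\pi^*_M$ is optimal for CTP-REP($n$). Our proofs do not depend on any of these results.

## Theoretical Results on Disjoint Paths and Trees

A *tree instance* is one in which $G-t$ is a tree. Replace $t$ by a separate copy for each incident edge, and root the resulting tree at $s$. The routes are then the paths from the root to the copies of $t$. In this section, sums and edge orders involve only edges that lie on routes.

For such an edge $e$, let $O_e$ be the event that a traversable downward path leads from the lower end of $e$ to a copy of $t$. Put $Q_e=P(O_e)>0$. If $e$ ends at $t$ then $Q_e=1$. Otherwise
$$Q_e=1-\prod_{f\text{ directly below }e}\bigl(1-q(f)Q_f\bigr). \tag{2}$$

**Definition 1** *The* index *of a route $I$ of weight $w(I)$ is*
$$\gamma(I)=n\,w(I)+2\sum_{e\in I}w(e)\frac{1-Q_e}{Q_e}.$$
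*The random variable $\Gamma$ is the least index of a traversable route.*

**Definition 2** *An ordering of the downward edges at every vertex induces a lexicographic order on the routes, called a* depth-first order. *A tree instance is* sortable *for $n$ agents if some depth-first order lists the routes by nondecreasing index.*

**Definition 3** *For a depth-first order $\prec$, let $\pi_\prec$ be the following policy. The leader performs depth-first search in that order, skipping blocked edges, until it reaches $t$. The other agents take the route that it found.*

### A Lower Bound for Interleaved Agents

We charge the expected cost of failed exploration to a successful route. This kind of accounting is familiar from Gittins indices and optimal search (Weber 1992; Dumitriu, Tetali, and Winkler 2003; Kleinberg, Waggoner, and Weyl 2016). Here it is applied edge by edge, so it does not matter which agent explores, or when.

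**Lemma 1** *On a tree instance, every interleaved policy $\pi$ satisfies $c(\pi)\ge E[\Gamma]$.*

**Proof:** Let $X_e$ be the event that some agent crosses $e$. No edge below $e$ is revealed until $e$ is crossed. Two weathers that differ only below $e$ therefore produce the same moves up to and including the first crossing of $e$, if there is one. Hence $X_e$ is determined by the edges not below $e$, and is independent of $O_e$. This gives
$$P(X_e\cap \overline{O_e})=\frac{1-Q_e}{Q_e}\,P(X_e\cap O_e). \tag{3}$$

Each agent ends at a copy of $t$ and has crossed every edge of the route to that copy. Let $R$ be a route of least weight among these $n$ traversable routes. One crossing by each agent of each edge of its own route costs at least $n\,w(R)$ in total.

If $X_e\cap\overline{O_e}$ occurs, then $e$ lies on no traversable route, and an agent that went down $e$ must have come back up. These two crossings have not yet been counted. So in every run,
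$$\text{total cost}\ \ge\ n\,w(R)+2\sum_e w(e)\,\mathbf 1[X_e\cap\overline{O_e}]. \tag{4}$$
Since $e\in R$ implies both $X_e$ and $O_e$, we also have
$$P(X_e\cap O_e)\ge P(e\in R). \tag{5}$$
Take expectations in (4), and apply (3) and (5):
$$c(\pi)\ge nE[w(R)]+2\sum_e w(e)\frac{1-Q_e}{Q_e}P(e\in R)=E[\gamma(R)].$$
Finally, $\gamma(R)\ge\Gamma$ because $R$ is traversable. □

### Optimal Followers Policies

**Lemma 2** *Let $R_\prec$ be the first traversable route in a depth-first order $\prec$. Then $c(\pi_\prec)=E[\gamma(R_\prec)]$.*

**Proof:** Under $\pi_\prec$, all agents reach $t$ by $R_\prec$ and cross each of its edges once. Suppose the leader goes down an edge $e$. If $O_e$ holds, the leader never returns through $e$, and $e\in R_\prec$. Otherwise it crosses $e$ exactly twice. Thus (4) and (5) are equalities with $R=R_\prec$, and the calculation in Lemma 1 gives the claim. □

**Theorem 1** *Let a tree instance be sortable for $n$ agents, and let $\prec$ be a depth-first order that sorts its routes. Then $\pi_\prec$ is optimal for CTP-MULTI($n$), and*
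$$\mathrm{MULTI}_n=\mathrm{REP}_n=\mathrm{FOL}_n=E[\Gamma].$$
*Sortability can be tested, and such an order found, with $O(|E|\log|E|)$ arithmetic operations and comparisons.*

**Proof:** Since $\prec$ sorts the routes, $\gamma(R_\prec)=\Gamma$ in every weather. By Lemma 2, $\pi_\prec$ attains the lower bound of Lemma 1.

For the algorithm, compute the $Q_e$ bottom-up by (2), and the indices top-down. In another bottom-up pass, compute the least and greatest indices $\ell_e$ and $g_e$ of a route through each edge $e$. A depth-first order sorts the routes exactly when $g_e\le\ell_f$ whenever $e$ immediately precedes $f$ at a vertex. Any such ordering lists the pairs $(\ell_e,g_e)$ at each vertex in lexicographic order, and edges with equal pairs are interchangeable. It therefore suffices to sort these pairs at every vertex and check the inequalities. □

**Corollary 1 (the conjecture of Bnaya et al.)** *On disjoint-path graphs, for every $n$, each optimal policy for CTP-REP($n$) is optimal for CTP-MULTI($n$). In particular, $\pi^*_M$ is optimal for CTP-MULTI($n$).*

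**Proof:** Only $s$ has more than one downward edge, so every order of the routes is depth-first. The instance is thus sortable, and $\mathrm{REP}_n=\mathrm{MULTI}_n$.

To identify the policy, fix $e\in I_i$. Let $P_e$ be the probability that $e$ and all edges before it are traversable, so that $Q_i=P_eQ_e$. An agent trying $I_i$ crosses $e$ and later returns through it with probability $P_e(1-Q_e)$. Hence
$$E[BC(I_i)]=2Q_i\sum_{e\in I_i}w(e)\frac{1-Q_e}{Q_e},$$
and (1) equals $\gamma(I_i)$. □

The paths may also be replaced by trees. A *branch* is an edge at $s$ together with everything below it. Call it *uniform* if all its leaves are copies of $t$, and any two of its edges at the same depth have equal weight, equal probability, and equally many edges directly below them. Every path is uniform.

**Corollary 2** *If every branch of a tree instance is uniform, then Theorem 1 applies for every $n$. Different branches may have different shapes and parameters.*

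**Proof:** By (2), within one branch $Q_e$ depends only on the depth of $e$. All routes of that branch therefore have the same index. Order the branches by these indices. □

**Example 1** *Take sure edges $sv$, $vx$, $vy$, $st$ of weights $1,1,2,4$. Add edges $xt$ and $yt$ of weight 0, each traversable with probability $1/2$. Then $Q_{sv}=3/4$. The routes through $x$, through $y$, and along $st$ have indices $2n+8/3$, $3n+14/3$, and $4n$. Although the branch through $v$ is not uniform, the instance is sortable for all $n\ge5$. For five agents, the interleaved optimum is $\frac12\cdot\frac{38}3+\frac14\cdot\frac{59}3+\frac14\cdot20=16.25$.*

## Followers Policies on General Graphs

We now determine how much following can lose when the graph is unrestricted. Fix $n\ge2$, and put
$$\alpha=1-\frac2n,\qquad \rho_n=\frac{2}{1-\alpha^n}.$$
Thus $\rho_2=2$, $\rho_3=27/13$ and $\rho_4=32/15$. Since $0\le\alpha^n<e^{-2}$, we always have $\rho_n<2/(1-e^{-2})<2.314$.

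**Theorem 2** *For every $n\ge2$, every instance satisfies $\mathrm{FOL}_n\le\rho_n\,\mathrm{REP}_n$. For every $\rho<\rho_n$, some series-parallel instance satisfies $\mathrm{FOL}_n>\rho\,\mathrm{REP}_n$.*

We first prove the upper bound. We then introduce a gadget and use it for the lower bound.

### Simulation by a Single Leader

**Proof of the upper bound:** Let $\pi$ be a repeated-task policy. Let $x_j$ be the expected cost of $A_j$ under $\pi$, and put $S_j=\sum_{i<j}x_i$.

For each $0\le j<n$, define a followers policy as follows. The leader imitates $A_0,\dots,A_{j-1}$ in turn. In each of these trips it omits the final move into $t$ and retraces its walk to $s$. It then imitates $A_j$ completely. The other agents take a route contained in this last trip.

Neither arrival at $t$ nor retracing reveals anything new, so the leader always has the information needed to imitate $\pi$. Its expected cost is at most $2S_j+x_j$, and that of each follower is at most $x_j$. Hence $\mathrm{FOL}_n\le2S_j+nx_j$, which rearranges to
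$$S_{j+1}\ge\alpha S_j+\frac{\mathrm{FOL}_n}{n}\qquad(0\le j<n).$$
Since $S_0=0$ and $\alpha\ge0$, induction gives
$$c(\pi)=S_n\ge\frac{\mathrm{FOL}_n}{n}\cdot\frac{1-\alpha^n}{1-\alpha}=\frac{\mathrm{FOL}_n}{\rho_n}.\qquad\square$$

### Rare Edges and Gates

Our lower bounds need passages that can be discovered cheaply from one side only. Fried et al. (2013) likewise use edges that are probably blocked to control movement in an undirected graph.

Fix $0<\varepsilon<1$ and a positive integer $K$. In both constructions below, every edge has weight at least $\varepsilon$. Every edge is either sure or *rare*, meaning traversable with probability $\varepsilon^2$.

For the analysis only, certain vertices other than $s,t$ are each assigned one rare edge, called their *lock*. A lock need not be incident to its vertex.

**Definition 4** *A move is* lucky *if it enters a vertex whose lock is traversable and was not revealed before the move. A run with no lucky move is* ordinary.

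Ordinary runs have the following property.

> **(L)** If a vertex $x$ is visited and its lock is traversable, then an endpoint of that lock was visited strictly before the first visit to $x$.

In particular, if the lock of a visited vertex $x$ is a traversable edge $xu$, then $u$ is visited before $x$.

**Lemma 3** *If every ordinary run of $\pi$ costs at least $C>0$, then $c(\pi)\ge C(1-C\varepsilon)$.*

**Proof:** Condition on the history before the $k$-th move. The destination of that move is then determined, and every unrevealed edge retains its prior distribution. So the probability that the $k$-th move exists and is lucky is at most $\varepsilon^2$.

A run of cost less than $C$ has fewer than $C/\varepsilon$ moves, and one of them is lucky. By the union bound, such runs have total probability at most $C\varepsilon$. □

**Definition 5** *A* gate *from $u$ to $h$ consists of $K$ new vertices $z_1,\dots,z_K$, rare edges $uz_i$, and sure edges $z_ih$, all of weight $\varepsilon$. The lock of $z_i$ is $uz_i$.*

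An agent at $u$ sees all the rare edges of the gate. It can reach $h$ at cost $2\varepsilon$, except with probability
$$\eta=(1-\varepsilon^2)^K,$$
which tends to 0 as $K\to\infty$. In the other direction, (L) shows that in an ordinary run the first visit to $u$ is never made through this gate.

### Tightness of the Factor

**Proof of the lower bound in Theorem 2:** For $0\le j<n$ put $d_j=\alpha^j/n$, with $0^0=1$. This sequence is nonincreasing and satisfies
$$2\sum_{i<j}d_i+nd_j=1\quad(0\le j<n),\qquad \sum_{j<n}d_j=\frac1{\rho_n}. \tag{6}$$
It makes all stopping points equally costly for the leader, as in lower bounds for ski rental (Karlin et al. 1994).

**The graph.** Take the vertices of a complete $K$-ary tree with root $r$ and levels $0,\dots,n-1$, and call them *nodes*. Connect them as follows.

- Join $s$ to each node of level $j$ by a sure *access edge* of weight $d_j+\varepsilon$.
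- Join $r$ to $t$ by a sure edge of weight $\varepsilon$.
- For each node $v$ with parent $u$, add a vertex $h_v$, a gate from $v$ to $h_v$, and a rare edge $h_vu$ of weight $\varepsilon$. This last edge is the *key edge* of $v$. It is the lock of both $v$ and $h_v$.

The graph is series-parallel. Indeed, the network between $s$ and a node $u$ is the parallel composition of the access edge of $u$ and one network for each child $v$. That network is the series composition of the network of $v$, a gate, and a key edge.

**A repeated-task policy.** Put $v_0=r$, and let $A_0$ walk $s,r,t$. For $j\ge1$, the key edges of the children of $v_{j-1}$ have been revealed when $A_j$ starts. Agent $A_j$ chooses a child $v_j$ with a traversable key edge and takes its access edge. It crosses the gate and the key edge to $v_{j-1}$, and continues along the route of $A_{j-1}$. Its cost is $d_j+(3j+2)\varepsilon\le d_j+3n\varepsilon$.

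If no suitable child exists, or the gate cannot be crossed, the current agent returns to $s$ if necessary. It and all remaining agents then walk $s,r,t$. This happens with probability at most $2n\eta$, and the cost in that case is bounded independently of $K$. By (6),
$$\mathrm{REP}_n\le\frac1{\rho_n}+3n^2\varepsilon+o(1)\qquad(K\to\infty). \tag{7}$$

**Followers policies.** Consider an ordinary run of any followers policy. We use three facts.

**(a)** *The first visit to any node $v$ is made from $s$.* Every neighbor $x\notin\{s,t\}$ of $v$ has the edge $xv$ as its lock. If that edge is traversable, (L) shows that $x$ cannot be visited before $v$. No agent leaves $t$.

**(b)** *If a visited node $v$ has a traversable key edge, then its parent $u$ was visited earlier.* By (L), one of $u$ and $h_v$ was visited before $v$. If it was $h_v$, then (L) shows that $u$ was visited earlier still.

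Call a node *live* if all key edges on its tree path to $r$ are traversable. The root is live.

**(c)** *Two nodes joined by a traversable path avoiding $s$ are either both live or both not live.* Take the path to be simple. Consecutive nodes on it are a parent and a child, and the path uses that child's key edge.

The leader must visit $r$. Let $j$ be the greatest level of a live node that it visits. For $i\le j$, let $\tau_i$ be the first time it visits a live node of level $i$. By (b), these times exist and
$$\tau_0<\tau_1<\dots<\tau_j.$$
By (a), the move at time $\tau_i$ leaves $s$ and costs at least $d_i$.

For $i<j$, the leader must therefore return to $s$ between $\tau_i$ and $\tau_{i+1}$. By (c), the first such return is made from a live node. That node has level at most $i$, since the return precedes $\tau_{i+1}$. So this move also costs at least $d_i$. We have identified $2j+1$ distinct moves, and the leader pays at least
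$$2\sum_{i<j}d_i+d_j.$$

A follower's route starts with the access edge of some node $v$ and then reaches $r$ without passing through $s$. By (c), $v$ is live. We claim that the leader visited $v$. This is clear if $v=r$. Otherwise the route, being simple, must leave $v$ through the gate from $v$ to $h_v$. The leader thus observed a traversable rare edge $vz_i$ of that gate, so it visited $v$ or $z_i$. By (L), it visited $v$ in either case.

Hence $v$ has level at most $j$, and every follower pays at least $d_j$. By (6), the run costs at least 1. Lemma 3 gives $\mathrm{FOL}_n\ge1-\varepsilon$. Choosing first $\varepsilon$ small and then $K$ large in (7) completes the proof. □

## Interleaved-Action CTP on General Graphs

Bnaya et al. (2011) observed that interleaving can help outside disjoint-path graphs. We show that the gain can grow linearly with the number of agents. The construction uses the pointer-chasing idea from communication complexity (Papadimitriou and Sipser 1984): finding a cheap route requires observations that alternate between two distant places.

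**Theorem 3** *For every $n\ge2$ and every $\rho<n$, some series-parallel instance satisfies $\mathrm{REP}_n>\rho\,\mathrm{MULTI}_n$.*

**Proof:** Put $m=2n$.

**The graph.** Take two complete $K$-ary trees of depth $m$, with all edges of weight $\varepsilon$. Their vertices are $a_\sigma$ and $b_\sigma$, where $\sigma$ ranges over the words of length at most $m$ on $K$ letters. Put $s=a_\emptyset$.

- Join $s$ to $b_\emptyset$ by a sure edge of weight 1, called the *long edge*. Join $b_\emptyset$ to $t$ by a sure edge of weight $\varepsilon$.
- For nonempty $\sigma$, let $f_\sigma$ be the edge above $a_\sigma$ if $|\sigma|$ is odd, and the edge above $b_\sigma$ if $|\sigma|$ is even. The edge $f_\sigma$ is rare, and it is the lock of both $a_\sigma$ and $b_\sigma$. All other tree edges are sure.
- For $|\sigma|=m$, add a vertex $h_\sigma$, a gate from $a_\sigma$ to $h_\sigma$, and a gate from $b_\sigma$ to $h_\sigma$.

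By induction from the leaves, the network below and between $a_\sigma$ and $b_\sigma$ is series-parallel. Hence so is the whole graph.

**An interleaved policy.** Agent $A_1$ crosses the long edge. Whenever $A_0$ is at $a_\sigma$ and $A_1$ is at $b_\sigma$ with $|\sigma|<m$, all $K$ edges $f_{\sigma i}$ have been revealed. The agents choose a letter $i$ for which $f_{\sigma i}$ is traversable, and both descend by that letter.

At depth $m$ they see both gates. If both can be crossed, a route of $2m+5$ edges of weight $\varepsilon$ is known to be traversable. Every agent is on this route and finishes along it. The total cost is at most $1+n(2m+5)\varepsilon$.

Some step fails with probability at most $(m+2)\eta$. In that case the two agents return to their roots, and all agents finish using the long edge where needed. This costs an amount bounded independently of $K$. Therefore
$$\mathrm{MULTI}_n\le1+n(4n+5)\varepsilon+o(1)\qquad(K\to\infty). \tag{8}$$

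**Repeated-task policies.** Consider an ordinary run of any repeated-task policy. Let $\tau$ be the first time by which both $a_\sigma$ and $b_\sigma$ have been visited for some $\sigma$ of length $m$. Put $\tau=\infty$ if this never happens.

Up to and including time $\tau$, an agent can pass from the $a$-tree to the $b$-tree only by the long edge. Indeed, suppose it goes from $a_\sigma$ to $b_\sigma$ through the gates. By (L), this is not the first visit to $b_\sigma$. Both leaves were then visited before this arrival, so the arrival is later than $\tau$.

There are two cases.

**(1) $\tau=\infty$.** Every agent must reach $b_\emptyset$, so every agent crosses the long edge. The run costs at least $n$.

**(2) $\tau<\infty$.** Let $\sigma$ be the word that defines $\tau$, and let $\sigma_i$ be its prefix of length $i$. No leaf is first visited through its gate. The first entry into the subtree of any non-root tree vertex is therefore through the edge above that vertex. It follows that all edges on the tree paths to $a_\sigma$ and to $b_\sigma$ have been crossed by time $\tau$. In particular, $f_{\sigma_1},\dots,f_{\sigma_m}$ are traversable.

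Let $u_i$ be the upper endpoint of $f_{\sigma_i}$. Thus $u_i=a_{\sigma_{i-1}}$ for odd $i$, and $u_i=b_{\sigma_{i-1}}$ for even $i$. For $i<m$, the lock of $u_{i+1}$ is $f_{\sigma_i}$, so by (L) an endpoint of $f_{\sigma_i}$ is visited before $u_{i+1}$. The lower endpoint of $f_{\sigma_i}$ cannot be visited before $u_i$, again by (L). Hence the first visits to $u_1,u_2,\dots,u_m$ occur in this order, all by time $\tau$.

Let $i$ be odd. At the first visit to $u_i$, the active agent is in the $a$-tree and all waiting agents are at $s$. Some agent must therefore cross the long edge between the first visits to $u_i$ and $u_{i+1}$. These are $m/2=n$ disjoint time intervals, so the run again costs at least $n$.

Lemma 3 now gives $\mathrm{REP}_n\ge n(1-n\varepsilon)$. Choosing first $\varepsilon$ small and then $K$ large in (8) proves the theorem. □

## Discussion

The proof of Theorem 1 rests on one feature of trees: nothing below an edge can be learned without paying to cross it. Extra explorers therefore cannot improve the odds that entering a subtree will succeed. The graphs of Theorems 2 and 3 lack this feature, since an observation in one place tells an agent which entrance to choose elsewhere.

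Some condition on the tree is needed in Theorem 1. The example in which Bnaya et al. (2011) found interleaving useful is itself a tree instance. Lemma 1 still holds without sortability, and then provides a lower bound against which a policy can be measured.

Theorem 2 concerns the best followers policy. It gives no efficient way to find that policy, and no guarantee for a particular sampling heuristic. The lower-bound graphs are large, so they are consistent with the near-optimal behavior that Bnaya et al. observed on small instances.

## Conclusions

One leader with $n-1$ followers is optimal among all interleaved policies on disjoint-path graphs, as conjectured, and more generally on sortable tree instances. On arbitrary graphs with $n\ge2$ agents, the worst-case price of following relative to repeated-task policies is exactly $2/(1-(1-2/n)^n)$.

For the worst-case gain from interleaving, we proved a lower bound of $n$ and no matching upper bound. Whether that gain is $O(n)$ on all graphs remains open.
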